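\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Gb}{\overline G}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Exact and Efficient Recovery for\\ Multichannel Sparse Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu, Li and Zhu showed that an invertible kernel $a\in\R^n$ and Bernoulli--Gaussian inputs $x_1,\dots,x_p$ can be recovered exactly from the convolutions $y_i=a\circledast x_i$. Their method is randomly initialized Riemannian gradient descent on a Huber loss, followed by a subgradient rounding step. We give a short proof of their theorem. It uses one inequality for the expected gradient, one concentration estimate, and one recursion that describes both phases of the method. The proof also gives more: recovery to precision $\eps$ takes $O(n^4\log^3n)$ channels and $O(n^{5/2}\log n+\log(1/\eps))$ iterations, with constants that do not depend on the kernel, the sparsity level or the smoothing parameter.
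\end{abstract}

\section{Introduction}

In multichannel sparse blind deconvolution (MCS-BD) one observes the circular convolutions
\[
y_i=a\circledast x_i\in\R^n,\qquad i=1,\dots,p,
\]
of one unknown kernel $a$ with unknown sparse inputs $x_i$, and seeks all of the unknowns. The model arises when one instrument blurs many sparse signals, as in calcium imaging and fluorescence microscopy.

\paragraph{Prior work on MCS-BD.}
Wang and Chi \cite{WC} solved the problem by linear programming when the kernel is spiky and the inputs are very sparse. Li and Bresler \cite{LB} reached general invertible kernels and constant sparsity levels, with approximate recovery, by maximizing an $\ell^4$ norm over the sphere. Qu, Li and Zhu \cite{QLZ} obtained exact recovery with a Huber loss and a rounding step. Shi and Chi \cite{SC} obtained approximate recovery with a log-cosh loss.

The proof in \cite{QLZ} has five parts: two population inequalities with separate derivations, one of them through the Hessian; a Lipschitz covering argument; a perturbation theory for inverse square roots of matrices; a convergence proof for gradient descent; and a separate sharpness analysis for rounding. The analysis in \cite{SC} follows a similar plan without the rounding. We know of no shorter proof.

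\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c||c|c}
\hline
 & Qu, Li and Zhu \cite{QLZ} & This paper\\ \hline
Smoothing & $0<\mu\lesssim\min\{\theta,n^{-1/2}\}$ & $0\le\mu\lesssim n^{-1/2}$\\
Channels for recovery & $\widetilde O(\kappa^8\sigma_{\min}^{-2}\theta^{-3}\mu^{-2}n^4)$ & $O(n^4\log^3n)$\\
Channels for regularity & the same & $O(\mu^{-2}n^3\log^3n)$\\
Iterations & $O(\theta^{-1}n^4\log\frac1\mu+\log(np)\log\frac1\eps)$ & $O(n^{5/2}\log n+\log\frac1\eps)$\\ \hline
\end{tabular}
\caption{The two guarantees. The symbols are defined in Section~\ref{sec:problem}.}
\end{table}

\paragraph{Contributions.}
We reprove the main theorem of \cite{QLZ} for the same loss, preconditioner and iterations, using only four textbook facts.
\begin{framed}
\noindent Divide the iterate by its largest entry. Up to a small uniform error, each step of either phase moves every other entry toward zero, at a rate given by one explicit formula.
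\end{framed}
\noindent Three observations make the proof short.
\begin{itemize}
\item Circulant matrices commute, so preconditioning cancels the kernel exactly, up to a rotation.
\item The derivative of the Huber loss is an average of step functions. Counting halfspaces therefore controls the Huber gradient and the $\ell^1$ subgradient together, at all points.
\item In the ratio coordinates above, the two phases obey the same recursion. Rounding needs no further probabilistic or geometric input.
\end{itemize}

\paragraph{Organization and notation.}
Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:discuss} credits the ideas we borrow. The appendices contain the remaining proofs in full. We write $C_v$ for the circulant matrix with first column $v$, $s_\ell[v]$ for a cyclic shift, $v_{-i}$ for $v$ without its $i$th entry, and $\norm\cdot$ for the Euclidean or operator norm. The constants $c,C,C'$ are absolute, and
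\[
c_0=10^{-4},\qquad \xi_0=\frac1{5\log n},\qquad \delta=c_0\,\xi_0\,n^{-3/2}.
\]

\section{Problem Formulation}\label{sec:problem}

\subsection{Assumptions and symmetry}
We keep the model of \cite{QLZ}.
\begin{enumerate}
\item The kernel has $\norm a=1$, and $C_a$ is invertible with condition number $\kappa$ and least singular value $\sigma_{\min}$.
\item The entries of the $x_i$ are independent. Each is standard normal with probability $\theta\in(1/n,1/3)$ and zero otherwise.
\end{enumerate}
In particular $n\ge4$ and $\delta\le c_0\theta$. We write $x$ for a generic input. The data do not change under $(a,x_i)\mapsto(\beta^{-1}s_{-\ell}[a],\beta s_\ell[x_i])$, so recovery is meant up to this symmetry.

\subsection{The nonconvex formulation}

\paragraph{Loss.}
Let $h_\mu(t)=|t|$ for $|t|\ge\mu$ and $h_\mu(t)=t^2/(2\mu)+\mu/2$ otherwise, and put $H_\mu(w)=\sum_jh_\mu(w_j)$. We allow $\mu=0$, the $\ell^1$ loss, with $h_0'=\sign$ and $\sign(0)=0$. The problem is
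\[
\min_{\norm q=1}\ \frac1{np}\sum_{i=1}^pH_\mu(C_{y_i}Pq),\qquad
P=\Big(\frac1{\theta np}\sum_{i=1}^pC_{y_i}^\top C_{y_i}\Big)^{-1/2}.
\]
A point $q$ yields the estimates $\widehat a=C_{Pq}^{-1}e_1$ and $\widehat x_i=y_i\circledast Pq$.

\paragraph{Removing the kernel.}
Put
\[
\Sigma=\frac1{\theta np}\sum_{i=1}^pC_{x_i}^\top C_{x_i},\qquad W=\Sigma^{-1/2},\qquad Q=C_a(C_a^\top C_a)^{-1/2}.
\]
These matrices are circulant, $W$ is symmetric, and $Q$ is orthogonal. Since circulant matrices commute, $P=(C_a^\top C_a)^{-1/2}W$, and hence
\begin{equation}\label{eq:cancel}
C_aP=WQ.
\end{equation}
As in \cite{QLZ}, we rename $Qq$ as $q$. This rotation preserves the uniform law on the sphere and commutes with the iterations below. The objective becomes
\[
f(q)=\frac1{np}\sum_{i=1}^pH_\mu(C_{x_i}Wq),
\]
which does not involve $a$. Its gradient is $\nabla f(q)=WG_\mu(Wq)$, where
\[
G_\mu(z)=\frac1{np}\sum_{i=1}^pC_{x_i}^\top h_\mu'(C_{x_i}z),\qquad
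\Gb_\mu(z)=\E\,G_\mu(z)=\E\big[x\,h_\mu'(\ip xz)\big].
\]
The Riemannian gradient is $\grad f(q)=(I-qq^\top)\nabla f(q)$. By \eqref{eq:cancel}, the vector $z=Wq$ is the convolution of $a$ with the current inverse filter. Recovery is therefore exact when $z$ is a nonzero multiple of a basis vector.

\section{Main Results and Analysis}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0\le\mu\le c_0/\sqrt n$ and $p\ge Cn^4\log^3n$. The following hold with probability at least $1-n^{-10}$ over the inputs.
\begin{enumerate}
\item[(i)] If also $\mu>0$ and $p\ge C\mu^{-2}n^3\log^3n$, then $f$ satisfies the regularity conditions of Proposition~\ref{prop:reg}.
\item[(ii)] With probability at least $0.6$ over a uniform initialization, the method of Section~\ref{sec:alg} converges linearly to an exact solution $q_\star$. There are $\beta\ne0$ and $\ell$ such that, for every $\eps\in(0,1)$, after
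\[
C'\big(n^{5/2}\log n+\log(1/\eps)\big)
\]
iterations we have $\norm{q-q_\star}\le\eps$, $\norm{\beta\widehat a-s_{-\ell}[a]}\le\eps$, and $\norm{\beta^{-1}\widehat x_i-s_\ell[x_i]}\le\eps\norm{x_i}$ for all $i$.
\end{enumerate}
\end{theorem}

\paragraph{Remark 1.} This contains \cite[Theorem 3.1]{QLZ}.
\begin{itemize}
\item \emph{Hypotheses.} That theorem assumes $\mu\le c\min\{\theta,n^{-1/2}\}$ and
\[
p\ge C\max\Big\{n,\frac{\kappa^8\log^4n}{\theta\mu^2\sigma_{\min}^2}\Big\}\theta^{-2}n^4\log^3n\,\log\frac{\theta n}\mu .
\]
Since $\kappa\ge1$ and $\sigma_{\min}\le\norm{C_ae_1}=1$, this gives $p\ge C\mu^{-2}n^4\log^3n$, which implies both of our conditions on $p$.
\item \emph{Conclusions.} It asserts regularity with high probability, and recovery with probability $1/2$ within $C'(\theta^{-1}n^4\log(1/\mu)+\log(np)\log(1/\eps))$ iterations. Our success probability exceeds $1/2$ and our iteration count is smaller.
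\item \emph{Step sizes.} That theorem leaves the step sizes free. We use a constant step and then geometric steps, as \cite{QLZ} does, but with our own parameters.
\end{itemize}

\subsection{The geometry in ratio coordinates}

Following \cite{GBW,BJS}, consider the regions
\[
\mathcal S_\xi^{i\pm}=\big\{q:\ \norm q=1,\ \pm q_i\ge\sqrt{1+\xi}\,\norm{q_{-i}}_\infty\big\}.
\]
We state everything for $i=1$ and the sign $+$. The other cases are identical, because the entries of $x$ are exchangeable and $h_\mu'$ is odd.

For $z\in\R^n$ with $z_1>0$, write $z=z_1(1,u)$ with $u=(u_2,\dots,u_n)$. Define the linear map
\[
L_uv=v_{-1}-v_1u .
\]
It vanishes on $z$, and moving $z$ in the direction $v$ moves $u$ in the direction $L_uv$. The next proposition is the only fact about the landscape that we need.

\begin{proposition}[Drift]\label{prop:drift}
Let $\mu\ge0$, and let $M\in(0,1]$ satisfy $M\ge\max\{\norm u_\infty,\mu/z_1\}$. Put $T=\theta\norm u^2$ and $d=L_u\Gb_\mu(z)$. Then $\norm d_\infty\le\theta$, $\norm d\le\sqrt\theta$, and $d_j=\lambda_ju_j$ with
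\begin{equation}\label{eq:drift}
\lambda_j\ \ge\ \lambda:=\frac{\theta\,(1-M^2)}{8\,(1+T)\sqrt{M^2+T}} .
\end{equation}
\end{proposition}

The data enter only through the following event.

\begin{proposition}[Concentration]\label{prop:conc}
If $p\ge Cn^4\log^3n$, then with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:event}
\sup_{z\in\R^n,\ \nu\ge0}\norm{G_\nu(z)-\Gb_\nu(z)}\le\delta,\qquad \norm{W^2-I}\le\delta/\sqrt\theta .
\end{equation}
Under the hypotheses of Theorem~\ref{thm:main}(i), the same event can be taken to include $\norm{W^2-I}\le\mu\delta/\theta$.
\end{proposition}

The remaining propositions assume this event and $\mu\le c_0/\sqrt n$. The first gives the two geometric properties of \cite[Propositions 3.2 and 3.3]{QLZ}.

\begin{proposition}[Regularity]\label{prop:reg}
Under the hypotheses of Theorem~\ref{thm:main}(i), let $\xi\in[\xi_0,1]$ and $q\in\mathcal S_\xi^{1+}$ with $\norm{q_{-1}}\ge\mu$. Then
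\begin{equation}\label{eq:reg}
\ip{\grad f(q)}{q_1q-e_1}\ge\alpha(q)\norm{q-e_1},\qquad
\alpha(q)=\begin{cases}\theta q_1/60,&\norm{q_{-1}}\le1/2,\\ \xi q_1/(120n),&\norm{q_{-1}}>1/2.\end{cases}
\end{equation}
Moreover, $\ip{\grad f(q)}{e_j/q_j-e_1/q_1}\ge\xi/(40n)$ whenever $j\ne1$ and $q_j^2\ge q_1^2/3$.
\end{proposition}

\paragraph{Remark 2.}
In the outer region, \cite{QLZ} displays $\alpha(q)=c'\theta(1-\theta)q_1/n$, and its proof gives a value of $c'$ proportional to $\xi$. We show this factor explicitly. It cannot be removed; see the end of Appendix~\ref{app:drift}.

\subsection{From the geometry to the algorithm}\label{sec:alg}

\subsubsection*{Phase 1: Riemannian gradient descent}
Draw $q^{(0)}$ uniformly from the sphere and iterate
\[
q^{(k+1)}=\frac{q^{(k)}-\tau\grad f(q^{(k)})}{\norm{q^{(k)}-\tau\grad f(q^{(k)})}} .
\]

\begin{proposition}\label{prop:one}
With probability at least $0.6$, the point $q^{(0)}$ lies in one of the sets $\mathcal S_{\xi_0}^{i\pm}$. If $q^{(0)}\in\mathcal S_{\xi_0}^{1+}$ and $0<\tau\le c_0/n$, then for all $k\ge1200\,\tau^{-1}n^{3/2}\log n$,
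\begin{equation}\label{eq:warm}
Wq^{(k)}=z_1(1,u)\quad\text{with}\quad z_1>0,\quad\norm u_\infty\le4c_0/\sqrt n .
\end{equation}
\end{proposition}
This range of $\tau$ includes the step used in \cite{QLZ}. For Theorem~\ref{thm:main} we take $\tau=c_0/n$.

\subsubsection*{Phase 2: Rounding by projected subgradient steps}
Let $r$ be the output of Phase 1. Rounding minimizes $\frac1{np}\sum_i\norm{C_{x_i}Wq}_1$ subject to $\ip rq=1$. Starting from $q^{(0)}=r$, iterate
\[
q^{(k+1)}=q^{(k)}-\tau_k(I-rr^\top)WG_0(Wq^{(k)}),\qquad
\tau_k=\frac{c_0\,\eta^k}{5\sqrt\theta},\qquad\eta=1-\frac1{1200}.
\]

\begin{proposition}\label{prop:two}
If $r$ is a unit vector and $Wr$ has the form \eqref{eq:warm}, then there is $\beta\ge0.9$ such that $\norm{Wq^{(k)}-\beta e_1}\le\eta^k/20$ for all $k\ge0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Propositions~\ref{prop:conc} and \ref{prop:reg}.

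For (ii), Propositions~\ref{prop:one} and \ref{prop:two} show that after $O(n^{5/2}\log n)$ steps of Phase 1 and $k$ steps of Phase 2,
\[
z=Wq=\beta(e_j+w),\qquad\norm{\beta w}\le\eta^k/20,
\]
for some fixed $j$ and $\beta$ with $|\beta|\ge0.9$. Put $q_\star=\beta W^{-1}e_j$. Since $\norm{W^{-1}}\le2$, we have $\norm{q-q_\star}\le\eta^k$. Also $\norm{C_w}\le\norm w_1\le\sqrt n\,\eta^k$, which is at most $\eps/2$ once $k\ge1200\log(2\sqrt n/\eps)$. By \eqref{eq:cancel},
\[
\beta^{-1}\widehat x_i=(C_{e_j}+C_w)x_i,\qquad\beta\widehat a=(C_{e_j}+C_w)^{-1}a .
\]
The matrix $C_{e_j}$ is a cyclic shift, so the errors are at most $\norm{C_w}\norm{x_i}\le\eps\norm{x_i}$ and $\norm{C_w}/(1-\norm{C_w})\le\eps$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discuss}

\subsection{Relation to the literature}

\paragraph{Blind deconvolution.}
The formulation, the two-phase method and the theorem being reproved are due to Qu, Li and Zhu \cite{QLZ}. The preconditioner goes back to \cite{SQW,LB}. A Fourier factorization of it, of the kind behind \eqref{eq:cancel}, also appears in recent work on jointly sparse inputs \cite{WGY}.

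\paragraph{Dictionary learning.}
The regions $\mathcal S_\xi^{i\pm}$, the initialization estimate and the idea of following coordinate ratios come from Gilboa, Buchanan and Wright \cite{GBW} and from Bai, Jiang and Sun \cite{BJS}. The cancellation that produces $\theta(1-\theta)$ in \eqref{eq:exact} is used in \cite{BJS} for the $\ell^1$ loss and in \cite{QLZ} for the Huber loss. What we add is to keep the term $T$ by Jensen's inequality and to place the smoothing inside $M$. One bound then serves near the boundary of the region, near the solution, and during rounding.

\paragraph{Concentration.}
Halfspace VC bounds were applied to $\ell^1$ subgradients in \cite{BJS}, and Ruan \cite{Ruan} develops the method for general subgradient selections. Appendix~\ref{app:conc} is a direct argument of this type. Reducing the dependent rows of $C_{x_i}$ to one row per channel follows \cite{QLZ}; we justify it by convexity.

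\paragraph{Geometric step sizes.}
These go back to Goffin \cite{Gof}, and \cite{WZD} gives a recent general theory on the sphere. The usual Euclidean argument compares a drift of order $\theta$ with a gradient of size $\sqrt\theta$, which gives the rate $1-c\theta$. We run the same argument in the norm $\max\{\norm u_\infty,\sqrt\theta\norm u\}$, in which both have order $\theta$.

\subsection{Future directions}

\paragraph{Fewer channels.}
The experiments in \cite{QLZ} suggest that polylogarithmically many channels suffice. Our proof uses each channel as a single sample and bounds the error uniformly, so it remains far from that.

\paragraph{The $\ell^1$ loss.}
An analysis of the preconditioned $\ell^1$ loss was left open in \cite{QLZ}. The case $\mu=0$ of Theorem~\ref{thm:main} provides one when rounding is included. We have not treated noisy observations.

\appendix

\section{Basic Tools}\label{app:tools}

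We use the following standard facts, from \cite[Chapter 4]{Wai} and \cite[Chapters 2 and 4]{Ver}.
\begin{itemize}
\item \emph{Symmetrization.} Let $x_i$ be i.i.d., let $\sigma_i$ be independent random signs, and let $F$ range over a countable class of integrable vector-valued functions. For $t>0$,
\[
\E\exp\Big(t\sup_F\Big\|\sum_i\big(F(x_i)-\E F(x_i)\big)\Big\|\Big)\le\E\exp\Big(2t\sup_F\Big\|\sum_i\sigma_iF(x_i)\Big\|\Big).
\]
\item \emph{Sauer's lemma.} The sets $\{w:\ip wz>t\}$ cut out at most $(p+1)^{n+1}$ subsets of any $p$ points of $\R^n$.
\item \emph{Nets.} There is a set $\mathcal N$ of at most $5^n$ unit vectors with $\norm w\le2\max_{v\in\mathcal N}\ip vw$ for all $w\in\R^n$.
\item \emph{Bernstein's inequality.} If $Y_i\ge0$ are i.i.d.\ with $\E e^{Y_i/4}\le2$, then $\Prob(|\frac1p\sum_iY_i-\E Y_1|>t)\le2e^{-cpt^2}$ for $0<t\le1$.
\end{itemize}
We have $|h_\mu'|\le1$, $\E|\ip x{e_j}|\le\theta$ and $\E\ip xv^2=\theta\norm v^2$. For $\mu>0$ the function $h_\mu'$ is $1/\mu$-Lipschitz. By Cauchy--Schwarz,
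\begin{equation}\label{eq:basic}
\norm{\Gb_\mu(z)}_\infty\le\theta,\qquad\norm{\Gb_\mu(z)}\le\sqrt\theta,\qquad
\norm{\Gb_\mu(z)-\Gb_\mu(z')}\le\frac\theta\mu\norm{z-z'}\quad(\mu>0).
\end{equation}
Since $W\succ0$, we have $\norm{W-I}\le\norm{W^2-I}$. So on the event \eqref{eq:event}, for $A\in\{W,W^2\}$ and all $z$ and $\mu$,
\begin{equation}\label{eq:err}
\norm{A-I}\le\frac{c_0\xi_0}n,\qquad\norm{G_\mu(z)}\le1.01\sqrt\theta,\qquad
\norm{AG_\mu(z)-\Gb_\mu(z)}\le\norm A\delta+\norm{A-I}\sqrt\theta\le3\delta .
\end{equation}

\section{Geometry: Proof of Proposition~\ref{prop:reg}}

Write $q=q_1(1,u)$, and note that $q_1\ge n^{-1/2}$. Apply \eqref{eq:err} at $z=Wq$, then \eqref{eq:basic} with $\norm{W-I}\le\mu\delta/\theta$. This gives
\begin{equation}\label{eq:graderr}
\norm{\nabla f(q)-\Gb_\mu(q)}\le4\delta\le4c_0\xi q_1/n .
\end{equation}
Both test vectors in the proposition are orthogonal to $q$, so we may replace $\grad f$ by $\nabla f$.

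Use Proposition~\ref{prop:drift} at $z=q$ with $M=\max\{\norm u_\infty,\mu/q_1\}$. The hypotheses give $M\le\norm u$ and $M^2\le1/(1+\xi)$. Hence $1-M^2\ge\xi/2$, $M^2+T\le\frac43\norm u^2$ and $1+T\le2\theta n$. If $\norm{q_{-1}}\le1/2$, then also $M^2\le\norm u^2\le1/3$. Therefore
\[
\lambda\norm u\ \ge\ \frac{\theta(1-M^2)}{10(1+T)}\ \ge\ \begin{cases}\theta/20,&\norm{q_{-1}}\le1/2,\\ \xi/(40n),&\text{always.}\end{cases}
\]
The vector $q_1q-e_1=q_1^2(-\norm u^2,u)$ has norm $\norm{q_{-1}}=q_1\norm u$. Its inner product with $\Gb_\mu(q)$ is $q_1^2\ip ud\ge q_1^2\lambda\norm u^2$. By \eqref{eq:graderr},
\[
\ip{\grad f(q)}{q_1q-e_1}\ge q_1\norm{q_{-1}}\big(\lambda\norm u-4c_0\xi/n\big)\ge\tfrac12q_1\norm{q_{-1}}\,\lambda\norm u .
\]
Since $\norm{q-e_1}\le\sqrt2\norm{q_{-1}}$, this proves \eqref{eq:reg}.

For the last claim, $M^2+T\le1+\norm u^2=q_1^{-2}$ gives
\[
\ip{\Gb_\mu(q)}{e_j/q_j-e_1/q_1}=\frac{\lambda_j}{q_1}\ge\frac{\theta(1-M^2)}{8(1+T)}\ge\frac\xi{32n}.
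\]
The test vector has norm at most $2/q_1$, so by \eqref{eq:graderr} the error is at most $8c_0\xi/n$. \qed

\section{Convergence Analysis}

\subsection{The common recursion}

Put $z=Wq$ and $G=G_\mu(z)$. In either phase, a step of size $\tau$ replaces $z$ by a positive multiple of $z-\tau v$, where
\[
v=W(I-rr^\top)WG=W^2G-\ip\rho G\rho,\qquad\rho=Wr .
\]
In Phase 1, $r$ is the current iterate, so $\rho=z$. In Phase 2, $r$ is fixed, $\mu$ is replaced by $0$, and the multiple is $1$. In both cases $\norm v\le2\sqrt\theta$ by \eqref{eq:err}.

If $z_1$ and $z_1-\tau v_1$ are positive, the new ratio vector is
\begin{equation}\label{eq:step}
u^+=\frac{z_1u-\tau v_{-1}}{z_1-\tau v_1}=u-sL_uv=(u-sd)-s\,\omega,\qquad s=\frac\tau{z_1-\tau v_1},
\end{equation}
where $d=L_u\Gb_\mu(z)$ and
\[
\omega=L_u\big(W^2G-\Gb_\mu(z)\big)-\ip\rho G\,L_u\rho .
\]
We measure $u$ in $\norm\cdot_\infty$ during Phase 1 and in $N(u)=\max\{\norm u_\infty,\sqrt\theta\norm u\}$ during Phase 2. Both norms are at most the Euclidean norm. So if $u$ has norm at most $1$, then $L_uw$ has norm at most $2\norm w$, and by \eqref{eq:err} the first term of $\omega$ has norm at most $6\delta$. Finally, $d_j=\lambda_ju_j$ gives
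\begin{equation}\label{eq:coord}
|u_j-sd_j|\le\max\big\{(1-s\lambda')|u_j|,\ s|d_j|\big\}\qquad\text{for any }\lambda'\le\lambda .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:one}}

\paragraph{Initialization.}
Write $q^{(0)}=g/\norm g$ with $g$ standard normal. The substitution $g_i\mapsto\sqrt{1+\xi_0}\,g_i$ gives
\[
\Prob\big(|g_i|\ge\sqrt{1+\xi_0}\,\norm{g_{-i}}_\infty\big)=\sqrt{1+\xi_0}\ \E\big[e^{-\xi_0g_i^2/2}\,\mathbf 1\{|g_i|=\norm g_\infty\}\big].
\]
These events are almost surely disjoint. Summing over $i$ and applying Jensen's inequality, their union has probability at least $\exp(-\xi_0\E\norm g_\infty^2/2)$. By Jensen's inequality again,
\[
\E\norm g_\infty^2\le4\log\big(n\,\E e^{g_1^2/4}\big)=4\log(\sqrt2\,n)\le5\log n .
\]
The probability is therefore at least $e^{-1/2}>0.6$.

Now let $q=q^{(0)}\in\mathcal S_{\xi_0}^{1+}$. Then $\norm{q_{-1}}_\infty\le(1-\xi_0/3)q_1$, and $\norm{Wq-q}\le c_0\xi_0q_1$ by \eqref{eq:err}. So $z=Wq$ has $z_1>0$ and
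\[
\norm u_\infty\le\frac{1-\xi_0/3+c_0\xi_0}{1-c_0\xi_0}\le1-\frac{\xi_0}4 .
\]

\paragraph{One step.}
Suppose that $z_1>0$ and $\norm u_\infty\le M$, where $4c_0/\sqrt n\le M\le1-\xi_0/4$. Since $\frac12\le\norm z\le1.01$, we have
\[
1/z_1\le2\sqrt{1+\norm u^2}\le2\min\{\sqrt n,\ 1+\sqrt nM\}.
\]
The second bound gives $\mu/z_1\le2c_0/\sqrt n+2c_0M\le M$, so Proposition~\ref{prop:drift} applies. The first gives $\tau|v_1|\le2c_0/n\le z_1/2$. Hence $z_1-\tau v_1>0$ and $\tau/2\le s\le4\sqrt n\,\tau\le M$.

As $T\le\theta nM^2$, both $1+T$ and $(M^2+T)/M^2$ are at most $2\theta n$. Therefore
\[
\lambda M\ge\frac{\theta\xi_0}{32\,(2\theta n)^{3/2}}\ge\gamma:=\frac{\xi_0}{60\,n^{3/2}} .
\]
Here $L_u\rho=L_uz=0$, so $\norm\omega_\infty\le6\delta\le\gamma/2$. Apply \eqref{eq:coord} with $\lambda'=\gamma/M$. Since $s(\gamma+\theta)\le M$,
\[
\norm{u^+}_\infty\le\max\{M-s\gamma,\ s\theta\}+s\gamma/2=M-s\gamma/2\le M-\tau\gamma/4 .
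\]
By induction, $\norm{u^{(k)}}_\infty\le\max\{4c_0/\sqrt n,\ 1-\xi_0/4-k\tau\gamma/4\}$. This gives \eqref{eq:warm} for $k\ge4/(\tau\gamma)=1200\,\tau^{-1}n^{3/2}\log n$. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Here $z^{(0)}=\rho=\rho_1(1,u^{(0)})$ with $\norm{u^{(0)}}\le4c_0$, so $\rho_1\in[0.99,1.01]$. The steps satisfy $\norm{z^{(k+1)}-z^{(k)}}\le2\sqrt\theta\,\tau_k=0.4\,c_0\eta^k$. Hence $z^{(k)}$ converges to some $z^\infty$, and
\[
\norm{z^{(k)}-z^\infty}\le480\,c_0\eta^k\le\eta^k/20,\qquad z_1^{(k)}\in[0.9,1.1]\quad\text{for all }k .
\]
It remains to show that $u^{(k)}\to0$. We prove by induction that
\[
N(u^{(k)})\le M_k:=4c_0\sqrt\theta\,\eta^k .
\]
The case $k=0$ follows from \eqref{eq:warm} and $\theta>1/n$.

Assume the bound at step $k$, and write $M=M_k$. Since $\tau_k=M/(20\theta)$, the step in \eqref{eq:step} is $s=tM/\theta$ with $t\in[\frac1{22},\frac1{18}]$. Since $T\le M^2$, Proposition~\ref{prop:drift} with $\mu=0$ gives $\lambda\ge\theta/(12M)$ and $N(d)\le\theta$. By \eqref{eq:coord},
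\[
(u_j-sd_j)^2\le(1-t/12)^2u_j^2+s^2d_j^2 .
\]
Taking the maximum over $j$, and separately $\theta$ times the sum over $j$, we obtain
\[
N(u-sd)^2\le\big[(1-t/12)^2+t^2\big]M^2\le(1-t/24)^2M^2 .
\]
For the error term, $L_u\rho=\rho_1(u^{(0)}-u)$ and $\rho_1|\ip\rho G|\le2\sqrt\theta$. Thus
\[
N(\omega)\le6\delta+2\sqrt\theta\cdot2M_0\le22c_0\theta\le\theta/48 .
\]
By \eqref{eq:step}, $N(u^+)\le(1-t/24+t/48)M\le\eta M$. \qed

\section{Drift in Population: Proof of Proposition~\ref{prop:drift}}\label{app:drift}

Put $\nu=\mu/z_1\le M$ and $w=(1,u)$. Then $\Gb:=\Gb_\mu(z)=\Gb_\nu(w)$. If $u_j=0$, then $\Gb_j=d_j=0$ and we may take $\lambda_j=\lambda$. So fix $j\ge2$ with $u_j\ne0$.

Condition on the support $\Omega$ of $x$. Then $\ip xw=\sigma g$, where $\sigma=\norm{w_\Omega}$ and $g$ is standard normal. For $l\in\Omega\cap\{1,j\}$, the $l$th entry of $x$ has conditional mean $w_lg/\sigma$ given $g$. The $l$th entry of $\E[x\,h_\nu'(\ip xw)\mid\Omega]$ is therefore $w_l\psi(\sigma)$, where
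\[
\psi(\sigma)=\frac{\E[g\,h_\nu'(\sigma g)]}\sigma=\sqrt{\frac2\pi}\int_0^{1/\sigma}e^{-\nu^2t^2/2}\,dt .
\]
For $\nu=0$ the last equality is immediate. For $\nu>0$, Gaussian integration by parts gives $\psi(\sigma)=\nu^{-1}\Prob(\sigma|g|\le\nu)$, which is the same integral.

Let $S=\sum_{l\in\Omega\setminus\{1,j\}}u_l^2$, so that $\E S\le T$. Supports containing both $1$ and $j$ contribute equally to $\Gb_j/u_j$ and to $\Gb_1$. They cancel in $\lambda_j=\Gb_j/u_j-\Gb_1$, leaving
\begin{equation}\label{eq:exact}
\lambda_j=\theta(1-\theta)\sqrt{\frac2\pi}\ \E\int_{(1+S)^{-1/2}}^{(u_j^2+S)^{-1/2}}e^{-\nu^2t^2/2}\,dt .
\end{equation}
Since $|u_j|\le1$ and $\Gb_1>0$, we have $0\le\lambda_j\le\Gb_j/u_j$. Thus $|d_j|\le|\Gb_j|$, and \eqref{eq:basic} gives both upper bounds on $d$.

For the lower bound, decrease the upper limit in \eqref{eq:exact} to $(M^2+S)^{-1/2}$. On the remaining interval $\nu t\le1$, so the integrand is at least $e^{-1/2}$. Also $(1-\theta)\sqrt{2/(\pi e)}\ge1/4$. The length of the interval is $\frac12\int_{M^2}^1(y+S)^{-3/2}dy$, a convex decreasing function of $S$. By Jensen's inequality,
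\[
\lambda_j\ge\frac\theta4\Big(\frac1{\sqrt{M^2+T}}-\frac1{\sqrt{1+T}}\Big)\ge\frac{\theta\,(1-M^2)}{8\,(1+T)\sqrt{M^2+T}} .
\]
The last step is $A^{-1}-B^{-1}\ge(B^2-A^2)/(2AB^2)$ for $0<A\le B$. \qed

\paragraph{The factor $\xi$ in Remark 2.}
Take $\theta=1/4$ and $q$ proportional to $(\sqrt{1+\xi},1,\dots,1)$. Then $(1+\xi)S$ is binomial with mean of order $n$, so \eqref{eq:exact} gives $\lambda_j=O(\xi n^{-3/2})$. By \eqref{eq:graderr}, the left side of \eqref{eq:reg} is $O(\xi q_1/n)$, while $\norm{q-e_1}$ has order one.

\section{Concentration: Proof of Proposition~\ref{prop:conc}}\label{app:conc}

\paragraph{The gradient.}
For every $\nu\ge0$,
\begin{equation}\label{eq:steps}
h_\nu'(y)=\int_0^1\big(\mathbf 1\{y>\nu t\}-\mathbf 1\{-y>\nu t\}\big)\,dt .
\end{equation}
Let $H$ range over the sets $\{w:\ip wz>t\}$, and put
\[
Z=\sup_H\Big\|\frac1p\sum_{i=1}^px_i\mathbf 1_H(x_i)-\E\big[x\mathbf 1_H(x)\big]\Big\| .
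\]
Each $\mathbf 1_H$ is a pointwise limit of indicators with rational $(z,t)$, so the supremum may be taken over a countable family.

For each $l$, the $l$th rows of $C_{x_1},\dots,C_{x_p}$ are independent copies of $x$. Let $Z_l$ be the version of $Z$ formed from these rows, and let $D$ be the supremum in \eqref{eq:event}. By \eqref{eq:steps}, $D\le\frac2n\sum_lZ_l$. By convexity, $\E e^{tD/2}\le\E e^{tZ}$ for $t>0$.

Now symmetrize, pass to the net, and, given the $x_i$, bound the maximum over the subsets cut out by $H$ by their sum. Averaging over the signs gives
\[
\E e^{tZ}\le(p+1)^{n+1}\sum_{v\in\mathcal N}\E\prod_{i=1}^p\cosh\frac{4t\ip v{x_i}}p\le5^n(p+1)^{n+1}e^{8t^2/p}.
\]
The last step holds because, given its support, $\ip v{x_i}$ is centered normal with variance at most $1$. Markov's inequality with $t=p\delta/32$ yields
\[
\Prob(D>\delta)\le5^n(p+1)^{n+1}e^{-p\delta^2/128}.
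\]
Here $\delta^{-2}=25c_0^{-2}n^3\log^2n$. So the right side is at most $n^{-10}/2$ when $p\ge Cn^4\log^3n$ and $C$ is large.

\paragraph{The preconditioner.}
The eigenvalues of $\theta\Sigma$ are $\frac1p\sum_i|\phi^*x_i|^2$, where $\phi$ ranges over the $n$ unit Fourier vectors. The variable $Y=|\phi^*x|^2$ has mean $\theta$. Given the support, it is a sum of two squared centered normals whose variances total at most $1$. Convexity therefore gives $\E e^{Y/4}\le\sqrt2$.

For $t\le1$, the bound $\norm{\Sigma-I}\le t/2$ implies that $\Sigma$ is invertible and $\norm{W^2-I}\le t$. By Bernstein's inequality, it fails with probability at most $2n\,e^{-cp\theta^2t^2/4}$. For $t=\delta/\sqrt\theta$ we have $\theta^2t^2\ge\delta^2/n$, so this is at most $n^{-10}/2$ when $p\ge Cn^4\log^3n$. For the smaller value $t=\mu\delta/\theta$, the same holds when $p\ge C\mu^{-2}n^3\log^3n$. \qed

\end{document}
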